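\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{define}{Definition}
\def\E{\mathbb{E}}
\def\mM{\mathcal{M}}

\title{Anytime Reliable Codes in Real Time:\\ Constructions and a Logarithmic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unstable plant can be controlled across a noisy link by using an anytime reliable code, whose error probability falls exponentially with delay. Time spent computing is part of that delay, so polynomial-time decoding is not enough. For every discrete memoryless channel and every rate below capacity, we construct an explicit anytime reliable code, with a small positive exponent and no feedback, whose encoder and decoder perform a constant number of operations on $O(\log t)$-bit words at each time $t$, in the worst case. We also prove a matching lower bound. On any noisy binary-input discrete channel without feedback, an anytime encoder must exchange $\Omega(\log t)$ address and data bits with its memory per step, on average. When all transition probabilities are positive, the same holds for the decoder, and both bounds persist with a feedback channel of the same kind. As an application, every observable and stabilizable plant with bounded noise can be stabilized in mean square with a constant number of word and real operations per step, given enough uses per step of a channel of positive capacity.
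\end{abstract}

\section{Introduction}
When a sensor reports to a controller over a noisy channel, an error in an old measurement is amplified by the unstable dynamics for as long as it remains uncorrected. Sahai and Mitter \cite{Sahai} identified the resulting requirement, anytime reliability: the probability of an error of age $d$ must be exponentially small in $d$. The tree codes of Schulman \cite{Schulman} are its combinatorial counterpart.

The plant also evolves while the decoder computes. A noise burst of length $d$ has probability $2^{-O(d)}$. If a processor of fixed speed needs time superlinear in $d$ to recover from it, then the delay has a tail heavier than every exponential, and anytime reliability is lost. Control therefore calls for codes that use a bounded number of operations in \emph{every} time step.

Constant complexity per step was the goal of Sukhavasi and Hassibi \cite{SH}. They showed that random Toeplitz codes are anytime reliable, and decoded them over the erasure channel by Gaussian elimination. The elimination has constant expected cost, but takes $O(d^3)$ operations at delay $d$. Their encoder does work proportional to $t$ at time $t$ unless it receives acknowledgments. They left efficient decoding over other channels open. Khina, Halbawi and Hassibi \cite{KHH} applied sequential decoding below the cutoff rate, and pointed out that its heavy-tailed running time can cause stabilization to fail.

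After a long line of work, including \cite{EKS,CHS,BCY}, explicit tree codes of constant rate and distance were recently found by Dittmer and Ostrovsky \cite{DO} and by Wang \cite{Wang}. The encoder of \cite{DO} uses $O(1)$ amortized and $O(\log^2t)$ worst-case operations per symbol, on words of $\Theta(\log^2t)$ bits. The decoder of \cite{Wang} recovers a prefix of length $t$ in $t\log^{O(1)}t$ operations, provided that every suffix of that prefix has few errors. Neither result gives a real-time decoder. We also know of no earlier superconstant lower bound on the work per symbol of a tree code.

This paper makes three contributions. 1. We construct explicit linear tree codes that are encoded and decoded with $O(1)$ operations on $O(\log t)$-bit words per step, in the worst case. They give real-time anytime codes at all rates below capacity. 2. We show that the resulting $O(\log t)$ bits of memory traffic per step are optimal. For the binary symmetric channel (BSC) this holds at both ends, and even with a second BSC for feedback. 3. We obtain real-time stabilization of partially observed plants with bounded noise. The constants in the construction are large and its exponent is small. We do not attain the random coding exponent.

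Several ingredients are borrowed. One block code per dyadic scale is used in \cite{EKS}. Superimposing the scales with scale-dependent shifts is the idea behind \cite{DO,Wang}, and Lemma \ref{lem: solo} is a version of Wang's ordered recovery for general block codes. Our reduction to a constant alphabet also follows \cite{Wang}. The new steps are a linear-time decoder that needs no known error-free endpoint, based on the majority vote of Boyer and Moore \cite{BM}, and a backtracking rule, in the spirit of \cite{Fano}, whose work is always proportional to its progress. The lower bound combines the information transfer and separator methods of P\u{a}tra\c{s}cu and Demaine \cite{PD}, applied to streaming problems in \cite{CJS}, with a change of measure on the channel. A related scale-by-scale argument, for rate rather than computation, appears in \cite{CSS}.

Section \ref{sec: setup} fixes the model. Sections \ref{sec: codes} and \ref{sec: decoding} give the code and its decoder. The lower bound and the application to control are stated in Sections \ref{sec: lower} and \ref{sec: control}, and proved in Section \ref{sec: proofs}.

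\section{Problem Setup}
\label{sec: setup}
We use the following notation.
\begin{enumerate}
\item Logarithms are to base 2, and $(a,b]$ is a set of integers.
\item A \emph{block of level $j$} is a set $(i2^j,(i+1)2^j]$ with $i\in\mathbb{Z}$.
\item DMC means a memoryless channel with finite alphabets, and $C$ is its capacity.
\end{enumerate}
The plant is
\begin{align}
\label{eq: plant}
x_{t+1}=Fx_t+Bu_t+w_t,\qquad y_t=Hx_t+v_t,
\end{align}
where $(F,H)$ is observable and $(F,B)$ is stabilizable. The initial state and the sequences $w_t,v_t$ are arbitrary, subject to known bounds.

In step $t=1,2,\ldots$ the channel encoder receives a message $b_t\in\{0,1\}^k$ and uses the channel $n$ times. The rate is $R=k/n$. Unless stated otherwise, there is no feedback. Our decoders keep their estimates $\hat b_1,\hat b_2,\ldots$ on a stack, and revise them by popping and pushing. An estimate that has not yet been computed counts as wrong.

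\begin{define}[Anytime reliability]
An encoder and decoder are anytime reliable with exponent $\beta>0$ if there is a constant $K$ such that, at the end of every step $t$ and for every $d$,
\begin{align}
\label{eq: anytime}
\Pr\bigl(\hat b_\tau\neq b_\tau\text{ for some }\tau\leq t-d\bigr)\leq K2^{-\beta d}.
\end{align}
\end{define}
Our $\beta$ corresponds to $n\beta$ in \cite{SH}.

\begin{define}[Real time]
A deterministic random access machine runs in real time if, on every input, it performs $O(1)$ operations in step $t$, on words of $O(\log(t+1))$ bits. The operations are the usual arithmetic, Boolean, shift, comparison and memory instructions. The memory is initially zero.
\end{define}
Thus any tables must be built within the same budget. Implied constants may depend on the rate and the channel.

\section{Real-Time Anytime Codes}
\label{sec: codes}
We first treat worst-case errors. The inputs $b_t$ of the tree code are called \emph{letters}, and its outputs are called \emph{symbols}.

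\begin{thm}[Real-time tree codes]
\label{thm: tree}
For every power of two $m\geq32$ there are $\delta,\eta>0$ and a causal, systematic, $\mathbb{F}_2$-linear code with $m$-bit letters and $(m+135)$-bit symbols such that the following hold.
\begin{enumerate}
\item If two inputs first differ at $s+1$, then for every $d\geq1$ their encodings differ in more than $\delta d$ positions of $(s,s+d]$.
\item The encoder and the decoder run in real time.
\item Let $t$ and $\Delta\geq1/\eta$ be integers. Suppose that, for every integer $a\geq\Delta$, at most $\eta a$ received symbols in $(t-a,t]$ are wrong. Then at the end of step $t$ the stack begins with $b_1,\ldots,b_{t-2\Delta}$.
\end{enumerate}
\end{thm}

\begin{thm}[All rates below capacity]
\label{thm: anytime}
For every DMC and all $k,n$ with $k/n<C$, there are a real-time encoder and a real-time decoder satisfying \eqref{eq: anytime} for some $\beta>0$. The bound holds for all messages, even if they depend on earlier channel outputs.
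\end{thm}

We now describe the code. Both theorems are proved in Section \ref{sec: decoding}.

\subsection{Two Component Codes}
Fix $m$. The first component is Spielman's code \cite{Spielman}, applied to words. The second is a short Toeplitz code, as in \cite{Schulman,SH}. Proofs are in the Appendix.

\begin{lem}[Block code]
\label{lem: block}
There is $\gamma\in(0,1)$, depending only on $m$, with the following property. For every power of two $L\geq m$ and every $\Sigma=\{0,1\}^w$, there are a linear map $P:\Sigma^L\to\Sigma^{L/m}$ and a decoder that recovers $X$ from $(X,PX)$ with at most $\gamma L$ wrong entries. On every input, both take $O(L)$ operations on words of $O(w+\log L)$ bits, given tables computable in time $L\log^{O(1)}L$.
\end{lem}

A decoder \emph{for the window} $(s,s+d]$ is given the received symbols in that window and the memory of the encoder after the true letters $b_1,\ldots,b_s$. All our encoders keep their inputs and results in memory.

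\begin{lem}[Short code]
\label{lem: short}
There is $\delta_0>0$, depending only on $m$, such that for every $M$ some causal systematic linear code with one check bit per letter has the following property. From a window of length $d\leq M$ with at most $\delta_0d/4$ wrong symbols, its first $\lceil d/2\rceil$ letters can be recovered. Encoding takes $O(1)$ operations per letter and decoding takes $O(d)$, on $O(M)$-bit words, given tables computable in time $2^{O(M)}$.
\end{lem}

\subsection{The Strip Code}
Let $h\geq J\geq8$. The input of the \emph{strip code} is a sequence of \emph{frames} $X(1),X(2),\ldots$. Frame $u$ has $h$ rows, and each row $X(u,r)$ consists of $m$ words of $J$ bits. Frames $u\leq0$ and rows $r\notin[1,h]$ are zero.

For a block $I$ of level $j$, $1\leq j\leq J$, put $I^+=I+2^{j+1}$. Applying $P$ to the $m2^j$ words $X(u,r)$, $u\in I$, gives $2^j$ words. Call them $Y_j(v,r)$, $v\in I^+$. The check $Y(v)$ attached to frame $v$ consists of the words
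\begin{align}
\label{eq: sum}
Y(v,a,r)=\bigoplus_{\substack{1\leq j\leq J\\ j\equiv a\ (\mathrm{mod}\ 5)}}Y_j(v,r-j)
\end{align}
for $0\leq a\leq4$ and $1\leq r\leq h+J$.

Encoding all rows of a block of level $j$ takes $O(h2^j)$ operations. As in on-line multiplication \cite{FS}, we spread this work out, evenly over the $2^{j-1}$ frames that follow the block. The strip encoder then spends $O(hJ)$ operations per frame, including the sums \eqref{eq: sum}.

\subsection{Modules}
Let $J\geq8$ and $\ell\geq J^3$ be powers of two, and put $h=2\ell/J^2$. The \emph{$(J,\ell)$ module} cuts time into frames of $\ell$ steps. Let $b(u)$ be the $m\ell$ message bits of frame $u$.

During frame $u+1$, the module pads $(b(u),Pb(u))$ with zeros to $2m\ell$ bits. Here $P$ acts on single bits. It cuts the result into $J$ pieces of $hmJ$ bits, and feeds them to $J$ separate strip encoders. Their checks total $5(h+J)J^2\leq20\ell$ bits. Pad these to a string $y(u)$ of $20\ell$ bits, and let $Py(u)$ be computed after further padding to $m\ell$ bits. During frame $u+2$ the module emits
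\[
Pb(u),\quad y(u),\quad Py(u)
\]
at 22 bits per step. The work is $O(\ell+hJ^2)=O(\ell)$ per frame, which we spread evenly to get $O(1)$ per step.

\subsection{Finite Time Horizon}
For a horizon $T$, let $J_1$ be the least power of two that is at least $\max\{8,\log T\}$. Put $\ell_1=J_1^c$, where $c\geq3$ is a fixed integer. Let $J_2$ be the least power of two that is at least $\log(32J_1\ell_1)$. Put $\ell_2=J_2^3$ and $M=32J_2\ell_2$.

The code $\mathcal{C}_T$ runs the $(J_1,\ell_1)$ module, the $(J_2,\ell_2)$ module and the short code side by side. It has 45 check bits per letter.

On $T$ letters, the first module and its decoder need block codes only of lengths $m\ell_1$ and $O(T/\ell_1)$. For $c$ large enough, their tables take time $O(T)$. The second module needs only polylogarithmic lengths. Since $M=O((\log\log T)^4)$, the tables of the short code also take time $O(T)$. All words have $O(\log T)$ bits.

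\subsection{Unbounded Horizon}
We use the schedule of \cite{BCY,Wang}. Each symbol contains the current letter. The code $\mathcal{C}_4$ runs during steps 1 to 4. For each $T=8,16,\ldots$ the encoder
\begin{enumerate}
\item builds the tables of $\mathcal{C}_T$ during $(T/8,T/4]$;
\item feeds $\mathcal{C}_T$ the letters $1,\ldots,T/2$, two per step, during $(T/4,T/2]$;
\item feeds it the current letter during $(T/2,T]$.
\end{enumerate}
Check bits are sent as they are produced. Letter $i\leq T/2$ is processed at step $T/4+\lceil i/2\rceil\geq i$, so the code is causal. At most $3\cdot45=135$ check bits are sent per step, and the encoder runs in real time.

\section{Decoding}
\label{sec: decoding}
\subsection{Decoding a Strip from a Given Endpoint}
Suppose we have the memory of a strip encoder after frame $u_0$, and received versions of $(X(u),Y(u))$ for $u\in(u_0,u_0+N]$, where $N\leq2^J$. Call such a frame \emph{bad} if its received version is wrong. Call $e\in(u_0,u_0+N]$ \emph{clean} if, for every $a$, at most $\gamma a/10$ frames in $(e-a,e]$ are bad.

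Fix $e$, and let $(e_j,e_j+2^j]$ be the block of level $j$ containing it. Put $t_j=e_j-4\cdot2^j$, and define the \emph{zones}
\[
Z_0=(t_1,e],\qquad Z_j=(t_{j+1},t_j]\quad(j\geq1).
\]
For $j\geq1$, the zone $Z_j$ consists of four or five blocks of level $j$. We have $e-t_{j+1}\leq10\cdot2^j$ for $j\geq0$. Since $e_j\leq e_{j-1}$,
\begin{align}
\label{eq: overlap}
V_j\triangleq(t_j,t_j+2^{j+1}]\subseteq Z_{j-1}\quad(j\geq1).
\end{align}
Frames up to $u_0$ always keep their known values. They include every zone with $2^j>N$.

For $2^j\leq N$ and $1\leq r\leq h$, \emph{task} $(j,r)$ estimates row $r$ of $Z_j$. Its \emph{priority} is $r+2j$, and tasks are performed in decreasing order of priority. Task $(0,r)$ copies the received row. For $j\geq1$, task $(j,r)$ has two parts.
\begin{enumerate}
\item For each block $I\subseteq Z_j$ of level $j$ that extends beyond $u_0$, take the received words $Y(v,j\bmod5,r+j)$, $v\in I^+$. Subtract the terms $Y_i(v,r+j-i)$, $i\neq j$, of \eqref{eq: sum}, evaluated on the estimates. Apply the decoder of Lemma \ref{lem: block} to the received row $r$ of $I$ and these checks.
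\item If $i=j+2\leq J$, evaluate $Y_i(v,r)$ on the estimates for $v\in(e_i-2^i,e_i+2^i]$, and store it.
\end{enumerate}
Call this procedure $D_e$.

\begin{lem}
\label{lem: solo}
The procedure $D_e$ is well defined, and task $(j,r)$ takes $O(J2^j)$ operations. Apart from the given data and its own output, the task reads only results of higher priority. These are results of levels at least $j$, and estimates on $V_j$. If $e$ is clean, all results of $D_e$ are correct.
\end{lem}
\begin{IEEEproof}
The second part of the task reads row $r$ of $(e_i-3\cdot2^i,e_i-2^i]$. This lies in $(t_{j+2},t_j]=Z_{j+1}\cup Z_j$, so it is available. The cost is $O(2^j)$.

Now consider a term $Y_i(v,r')$ in the first part, where $r'=r+j-i$. We have $|i-j|\geq5$. We may assume $1\leq r'\leq h$, since otherwise the term is zero.

Suppose $i\leq j-5$. The terms with $v\in I^+$ depend on row $r'$ of $I^+-2^{i+1}$, which lies in $Z_j\cup V_j$. By \eqref{eq: overlap}, these estimates have priority at least $r'+2(j-1)\geq r+2j+3$. Recomputing the terms costs $O(2^j)$ for each $i$.

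Suppose $i\geq j+5$ and $2^i\leq4N$. Then
\[
v\in(e-10\cdot2^j,e]\subseteq(e_i-2^i,e_i+2^i].
\]
So the term was stored by task $(i-2,r')$, whose priority is $r+2j+(i-j)-4>r+2j$.

Suppose finally that $2^i>4N$. The block that determines the term ends before frame $v-2^i$. The encoder finished it before frame $v-2^{i-1}\leq u_0$, so the term is in the given memory. In the last two cases each term is a single lookup. This proves the claims about order and cost.

Let $e$ be clean. Then $Z_0$ has at most $\gamma<1$ bad frames, so it is correct. For $j\geq1$, both $I$ and $I^+$ lie in $(t_{j+1},e]$, which has at most $\gamma2^j$ bad frames. By induction the subtracted terms are correct. Each bad frame spoils at most $m$ words, so the block decoder sees at most $\gamma m2^j$ errors and succeeds.
\end{IEEEproof}

\subsection{Eliminating Endpoints}
If few frames are bad, then most endpoints are clean. However, the decoder cannot tell which ones, and trying them one at a time takes quadratic time. We run many of them together and let them share their work.

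\begin{lem}
\label{lem: vote}
Let $E\subseteq(u_0,u_0+N]$ be a block. There is an algorithm that takes $O(hJ(N+J|E|))$ operations on every input, and recovers all frames up to $\max E-5|E|$ whenever more than half of the elements of $E$ are clean.
\end{lem}
\begin{IEEEproof}
Initially every $e\in E$ is \emph{alive}. A block is alive if it contains a living endpoint. The sets $Z_j$ and $V_j$, and the numbers $e_i$ for $i\geq j$, depend on $e$ only through the block of level $j$ containing $e$. We keep one copy of the results of level $j$ at each living block of that level.

Go through the priorities in decreasing order, performing each task once at each living block of its level. A task takes results of levels at least $j$ from its own block and its ancestors. It takes the estimates on $V_j$ from either living child.

After each priority, examine every block that has two living children. Compare the rows just computed by the children on the set $V_j$ of that block. If they differ, repeatedly kill two endpoints, one from each child, until one of the children is dead.

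We claim that for every living $e$, the results at the blocks containing $e$ are exactly those of $D_e$. Indeed, after the comparisons, two living siblings agree on $V_j$ in all rows computed so far. So the choice of child never matters, and the claim follows from Lemma \ref{lem: solo} by induction on the priority.

If $e$ and $e'$ are killed together, then $D_e$ and $D_{e'}$ disagree about the same word of $X$. By Lemma \ref{lem: solo}, they are not both clean. Hence a strict majority of clean endpoints is preserved, and some clean endpoint survives. It lies in $E$ and in all ancestors of $E$, so the results at those blocks are correct. They cover the frames up to $t_{\log|E|}=\max E-5|E|$.

Level $j$ has at most $\max\{1,|E|2^{-j}\}$ living blocks. The tasks and comparisons therefore cost
\[
O\Bigl(hJ\sum_{j:\,2^j\leq N}\max\{2^j,|E|\}\Bigr)=O(hJ(N+J|E|)).
\]
With a count of living endpoints at each block, each kill costs $O(J)$. If no endpoint survives, the algorithm returns zeros.
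\end{IEEEproof}

\subsection{Decoding a Window}
Linear time requires $|E|=O(N/J)$, and errors can cover so short a block entirely. This is why a module has $J$ strips: each one uses a different $E$.

\begin{lem}
\label{lem: module}
Let $\delta_1=\gamma^3/1280$ and $32J\ell\leq d\leq2^J\ell$. For the $(J,\ell)$ module there is a decoder that takes $O(d)$ operations on every input, and recovers the first $\lceil d/8\rceil$ letters of any window $(s,s+d]$ with at most $\delta_1d$ wrong symbols.
\end{lem}
\begin{IEEEproof}
Put $u_0=\max\{0,\lfloor s/\ell\rfloor-1\}$ and $N=\lfloor d/\ell\rfloor-2$. Then $30J\leq N\leq2^J$ and $d\leq2N\ell$. At step $s$ the strip encoders have finished frame $u_0$. For $u\in(u_0,u_0+N]$, the letters of frame $u$ are known or lie in the window, and frame $u+2$ lies in the window.

Decode $b(u)$ and $y(u)$ by Lemma \ref{lem: block}, and form from them the received frames of the $J$ strips. A wrong symbol spoils at most $m$ bits of either block codeword. So a frame $u$ can be bad, in any strip, only if frames $u$ and $u+2$ together contain more than $\gamma\ell$ wrong symbols. This happens for at most $2\delta_1d/(\gamma\ell)\leq4\delta_1N/\gamma$ frames.

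Next consider the endpoints that are not clean in some strip. Take the last one, remove an interval that ends there and witnesses this, and repeat. The intervals are disjoint and cover all such endpoints, so there are at most $40\delta_1N/\gamma^2$ of them.

Choose disjoint blocks $E_1,\ldots,E_J\subseteq(u_0+N/2,u_0+N]$ of a common length greater than $N/(8J)$ and at most $N/(4J)$. Apply Lemma \ref{lem: vote} to strip $g$ with the block $E_g$. The total cost is $O(hJ^2N)=O(d)$. Strip $g$ is recovered through frame $u_0+N/2-4|E_g|\geq u_0+N/4$, unless more than $N/(16J)$ elements of $E_g$ are not clean. So at most $640\delta_1J/\gamma^2=\gamma J/2$ strips fail.

For each $u\in(u_0,u_0+N/4]$ we now have $(b(u),Pb(u))$ with at most $(\gamma J/2)(2m\ell/J)=\gamma m\ell$ wrong bits. One more block decoding gives $b(u)$. The recovered letters reach step $\ell(u_0+\lfloor N/4\rfloor)\geq s+d/4-4\ell\geq s+d/8$.
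\end{IEEEproof}

Fix $\delta\leq\frac13\min\{\delta_0/4,\delta_1\}$ such that $1/\delta$ is an integer.

\begin{lem}
\label{lem: window}
For the code of unbounded horizon and all $s\geq0$, $d\geq1$, there is a decoder that takes $O(d)$ operations on every input, and recovers the first $\lceil\delta d\rceil$ letters of the window $(s,s+d]$ if at most $\delta d$ of its symbols are wrong.
\end{lem}
\begin{IEEEproof}
Let $T$ be the least power of two that is at least $\max\{4,s+d\}$. By the schedule, the check bits of $\mathcal{C}_T$ for the letters in $(s,s+d]$ are sent within $(s,s+d]$. A wrong symbol spoils at most three symbols of $\mathcal{C}_T$.

If $T\geq8$ and $s<T/2$, the encoder of $\mathcal{C}_T$ may not have reached letter $s$. The missing work is $O(T/2-s)=O(d)$, and we perform it first. Now use Lemma \ref{lem: short} if $d\leq M$, the second module if $M<d\leq32J_1\ell_1$, and the first module otherwise. The choice of $J_1,J_2$ puts $d$ in the range of Lemma \ref{lem: module}. We log all changes to the encoder's memory and undo them afterwards.
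\end{IEEEproof}

Part 1 of Theorem \ref{thm: tree} follows. If it failed, the window decoder applied to one of the two encodings would have to return both values of letter $s+1$.

\subsection{The Real-Time Decoder}
Put $\theta=\delta/2$, $\kappa=\delta/12$ and $\eta=\kappa\theta/2$. The decoder stores the received symbols and runs its own copy of the encoder on its stack. A push performs one encoder step and logs the changes. A pop undoes them. Both take $O(1)$ operations.

A \emph{mismatch} is a position at which this copy disagrees with the received symbol. With entry $i$ of the stack we store
\[
q_i=\max\{0,\ q_{i-1}+\theta^{-1}\mathbf{1}[\text{mismatch at }i]-1\},\qquad q_0=0.
\]
If $q_p=0$, then every interval $(p-a,p]$ has at most $\theta a$ mismatches. Starting from the empty stack, the decoder repeats the round in Algorithm \ref{alg: decoder}.

\begin{algorithm}
\caption{One round, from stack height $p$ with $q_p=0$}
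\label{alg: decoder}
For $d=1,2,4,\ldots$ perform the following trial.
\begin{enumerate}
\item Put $s=\max\{0,p-d\}$. Wait until symbol $s+3d/\delta$ has arrived.
\item Pop to height $s$, saving the letters. Run the decoder of Lemma \ref{lem: window} on $(s,s+3d/\delta]$ to obtain $3d$ letters.
\item Push these one at a time, up to height $p+2d$. On reaching a height $p'\geq p+d$ with $q_{p'}=0$, end the round.
\item Otherwise pop to height $s$ and push the saved letters.
\end{enumerate}
\end{algorithm}

\subsection{Complexity and Reliability}
Trial $d$ costs $O(d)$. So for some constant $K_0$, a round costs at most $K_0d$ up to the end of trial $d$. A round that ends in trial $d$ raises the stack by at least $d$. In each step, after storing the new symbol, we run the algorithm for $4K_0$ operations or until it must wait. This proves part 2 of Theorem \ref{thm: tree}. Note that the height of the stack never exceeds the current time.

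\begin{IEEEproof}[Proof of Theorem \ref{thm: tree}, part 3]
The state at time $t$ does not depend on later symbols, so assume that those are correct. Consider a round begun by time $t$ at height $p$, and put $A=\max\{t-p,\Delta\}$. For every $a\geq0$, at most $\eta(A+a)$ wrong symbols follow position $p-a$. Since $\eta/(\theta-\eta)\leq\kappa$,
\begin{align}
\label{eq: key}
\text{more than $\theta a$ errors after }p-a\ \Longrightarrow\ a<\kappa A.
\end{align}

\emph{The round starts with all letters up to $p-\kappa A$ correct.} Suppose the first wrong letter is at $p-a+1$. By part 1, the encodings of the stack and of the true input differ in more than $2\theta a$ positions of $(p-a,p]$. At most $\theta a$ of these are mismatches, so more than $\theta a$ are errors. By \eqref{eq: key}, $a<\kappa A$.

\emph{Every trial in the round has $d<2\kappa A$.} Since $\kappa A\geq1$, there is a power of two $d$ with $\kappa A\leq d<2\kappa A$. We show that trial $d$ ends the round if it is reached. The first $s$ letters are correct, and the window has at most $\eta(A+d)\leq2\eta A\leq3d$ errors. So the true letters are pushed, and mismatches are exactly errors. Suppose $q_i>0$ for all $p+d\leq i\leq p+2d$. The last zero of $q$ is then at $p+2d-a$ for some $a>d$, and more than $\theta a$ errors follow it. By \eqref{eq: key}, $a<\kappa A\leq d$, a contradiction.

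\emph{The decoder keeps up.} Let $t_0\leq t$ be the last step at the end of which it was waiting, allowing $t_0=0$. Let $p_0$ and $p$ be the starting heights of the rounds in progress at $t_0$ and at $t$. Put $A_0=\max\{t-p_0,\Delta\}$. Since the decoder was waiting,
\[
t_0-p_0<6\kappa A_0/\delta=A_0/2.
\]
It has worked without pause since then, so
\[
4K_0(t-t_0)\leq K_0(p-p_0)+2K_0\kappa A_0\leq2K_0A_0.
\]
Adding the two bounds gives $t-p_0<A_0$. Hence $A_0=\Delta$ and $p>t-\Delta$. The current round has $A=\Delta$, so it leaves the letters up to $p-2\kappa\Delta$ untouched, and these are correct. They include the first $t-2\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm: anytime}]
Choose $m$ with $R(1+135/m)<C$, and put $\varepsilon=4^{-2/\eta}$. By the channel coding theorem \cite{Gallager}, for some multiple $g\geq1/\eta$ of $k$ there is a block code that carries $g(m+135)$ bits in $gmn/k$ channel uses with maximal error probability at most $\varepsilon$. This is a fixed finite table.

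Each group of $gm/k$ steps supplies $g$ letters. Send their $g$ symbols as one codeword during the next group, and pass the decoded symbols to the tree decoder. Given any past, each codeword is misdecoded with probability at most $\varepsilon$.

Suppose the hypothesis of part 3 fails for $\Delta=gi$. Then, for some $i'\geq i$, more than $\eta i'/2$ of the last $i'$ codewords were misdecoded. This has probability at most
\[
\sum_{i'\geq i}2^{i'}\varepsilon^{\eta i'/2}=2^{1-i}.
\]
Otherwise all but the last $2i$ delivered groups are correct on the stack. This gives \eqref{eq: anytime} with $\beta=k/(2gm)$.
\end{IEEEproof}

\section{A Lower Bound on the Complexity}
\label{sec: lower}
Our machines touch $O(\log t)$ bits to handle $O(1)$ new bits. One might hope to remove the logarithm by packing many steps into one word. We show that this is impossible, in a model that charges for nothing except access to memory.

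Fix a horizon $T$. A machine has memory cells, initially empty, whose addresses and contents are binary strings. It may also carry a private state of up to $\sqrt T$ bits from one step to the next. It knows $t$ and $T$, shares an unlimited random string with the other party, and computes for free. A \emph{probe} reads an adaptively chosen cell and may overwrite it. Its cost is one plus the lengths of the address, the old content and the new content. The \emph{traffic} is the total cost of the probes in steps $1,\ldots,T$. For a random access machine with a fixed number of $O(\log T)$-bit registers, the running time under the logarithmic cost criterion is at least a constant times the traffic.

When the decoder is the machine being charged, we must say where its output is. We require that each estimate of age at least $\sqrt T$ be held at a fixed place in a fixed cell. Many estimates may share a cell. The party that is not being charged is unrestricted.

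\begin{thm}[Logarithmic traffic is necessary]
\label{thm: lower}
Let the messages be independent and uniform, with $k\geq1$. For each of the following machines, the expected traffic is at least $cT\log T$ for all large $T$. Here $c>0$ depends only on the channels, their numbers of uses per step, and $\beta$, or on $\delta$ in case 3.
\begin{enumerate}
\item The encoder of a code satisfying \eqref{eq: anytime} without feedback, over a DMC in which some output has positive probability under every input.
\item The encoder, and also the decoder, of a code satisfying \eqref{eq: anytime} over a DMC with feedback through a second DMC, if all transition probabilities of both channels are positive.
\item The encoder of a deterministic tree code of relative distance $\delta>0$, over any alphabet.
\end{enumerate}
\end{thm}

Case 1 includes every binary-input DMC whose output does not always determine its input, and in particular the erasure channel. Case 2 includes the absence of feedback. With Theorem \ref{thm: anytime}, it shows that on a BSC with crossover probability in $(0,1/2)$, at every positive rate below capacity, the least traffic compatible with anytime reliability is $\Theta(\log T)$ per step at each end. Thus the saving from acknowledgments noted in \cite{SH} has no counterpart when both links are such channels.

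\section{Sufficient Conditions for Stabilizability}
\label{sec: control}
In this section, real time also allows $O(1)$ arithmetic and rounding operations on real numbers per step. Let $\lambda_j$ be the eigenvalues of $F$, with multiplicity.

\begin{thm}[Real-time stabilization]
\label{thm: control}
Let the observer of \eqref{eq: plant} use a DMC of capacity $C>0$ a total of $n$ times per step, with no access to the channel outputs or the control inputs.
\begin{enumerate}
\item If $nC>\sum_{|\lambda_j|>1}\log|\lambda_j|$, then a real-time observer and controller achieve $\sup_t\E\|x_t\|^\rho<\infty$ for some $\rho>0$.
\item For any given $\rho>0$, including $\rho=2$, they achieve this for all sufficiently large $n$.
\end{enumerate}
In both cases the estimation error has a bounded $\rho$th moment whatever inputs the controller applies.
\end{thm}

The sum in part 1 is the data-rate threshold of \cite{Nair}. We stress that Theorem \ref{thm: lower} concerns codes. It does not cover every control scheme, because an observer may use the plant itself as memory or as a feedback link \cite{Sahai}.

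\section{Proofs of Theorems \ref{thm: lower} and \ref{thm: control}}
\label{sec: proofs}
\subsection{Proof of Theorem \ref{thm: lower}}
We first find an interval whose data the machine hardly consults in the period that follows. We then find two executions that differ in that interval but that the machine cannot tell apart afterwards. Finally, we let the channel confuse them.

Let $\mM$ be the machine being charged. Write the channel outputs as functions of the channel inputs and of independent noise variables. Within a step, we place the feedback transmission first. In case 1, let $\epsilon>0$ bound from below the probability that all outputs of a step equal the common output. In case 2, let it bound from below all transition probabilities of either channel over one step. Choose an integer $\Gamma\geq2$ with
\begin{align}
\label{eq: Gamma}
\beta(\Gamma-1)>2\log(1/\epsilon)+1,
\end{align}
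or with $\delta(\Gamma-1)>1$ in case 3. Put $\sigma=1/24$, and define $c$ by $c(2\Gamma+14\log\Gamma+42)=\sigma/4$. Suppose that $T$ is large and that the expected traffic is less than $cT\log T$.

\emph{Choosing the interval.} Let $L$ range over the powers of two in $[T^{2/3},T^{5/6}]$, of which there are at least $(\log T)/7$. Let $s$ range over the integers $0\leq s<T/2$. Put $I=(s,s+L]$ and $I'=(s+L,s+\Gamma L]$. Let $Q$ be the cost of the probes in $I\cup I'$. Let $Q'$ be the cost of the probes in $I'$ to cells whose previous probe was in $I$.

For each $L$, a probe contributes to $Q$ for at most $\Gamma L$ values of $s$. A probe made $a$ steps after the previous probe to the same cell contributes to $Q'$ for at most $\min\{a,L\}$ values of $s$, and only if $a\leq\Gamma L$. Over powers of two $L$,
\[
\sum_{L\geq a/\Gamma}\frac{\min\{a,L\}}{L}\leq\log\Gamma+3.
\]
Averaged over $(s,L)$, the ratio $\E Q/L$ is therefore at most $2\Gamma c\log T$, and $\E Q'/L$ is at most $14c(\log\Gamma+3)$. Fix $(s,L)$ with $\E[Q'+Q/\log T]\leq\sigma L/4$. With probability at least $3/4$,
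\begin{align}
\label{eq: cheap}
Q'+Q/\log T\leq\sigma L.
\end{align}
Fewer than $2\sqrt T$ addresses are shorter than $(\log T)/2$. So under \eqref{eq: cheap}, at most $2\sqrt T+2Q/\log T\leq3\sigma L$ distinct cells are probed in $I\cup I'$.

\emph{Two executions.} Let $W$ denote the messages in the first half of $I$. Color each address red or blue, uniformly and independently of everything else. Call an execution \emph{good} if
\begin{itemize}
\item \eqref{eq: cheap} holds;
\item the estimate of $W$ is correct at the end of $I$ and at the end of $I'$ (omit this in case 3);
\item all cells probed in $I$ but not in $I'$ are red, and all cells probed in $I'$ but not in $I$ are blue.
\end{itemize}
By \eqref{eq: anytime}, the first two conditions hold with probability at least $1/2$. So an execution is good with probability at least $2^{-3\sigma L-1}$.

The \emph{record} of an execution consists of the private state of $\mM$ at the end of $I$, together with the addresses of the cells probed in both $I$ and $I'$ and their contents at the end of $I$. The first probe in $I'$ to each such cell is counted in $Q'$. By doubling bits and adding delimiters, we can write this list with at most $4Q'$ bits. Hence good executions have at most $2^{\sqrt T+4\sigma L+2}\leq2^{5\sigma L}$ possible records.

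Take two executions that share the coloring, the random string, and the messages and noise outside $I$. Let their messages and noise in $I$ be independent. Given the shared data, the executions are independent and identically distributed. By Cauchy--Schwarz over the records, and then over the shared data, both are good and have the same record with probability at least
\[
2^{-5\sigma L}\bigl(2^{-3\sigma L-1}\bigr)^2=2^{-11L/24-2}.
\]
Also $\Pr(W_1=W_2)\leq2^{-L/2}$. Let $\mathcal{A}$ be the event that both are good, their records agree, and $W_1\neq W_2$. For large $T$, we get $\Pr(\mathcal{A})\geq2^{-L/2}$.

On $\mathcal{A}$, \emph{every cell probed in $I'$ by either execution has the same content in both at the end of $I$}. This is clear for cells in the record. Suppose that execution 1, say, probes a cell in $I'$ that is not in the record. Then it did not probe the cell in $I$, and the cell is blue. If execution 2 had probed the cell in $I$, the cell would be in the record or red. So neither execution touched it in $I$, which proves the claim. It follows that, in either execution, we may replace the state and memory of $\mM$ at the end of $I$ by those of the other without changing any probe or transmission in $I'$.

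\emph{Case 3.} On $\mathcal{A}$ the two inputs first differ in $I$, but their encodings agree throughout $I'$. Their relative distance is at most $1/(\Gamma-1)<\delta$, a contradiction.

\emph{Case 1.} Modify both executions by replacing every channel output in $I$ by the common output. The encoders are unaffected. On $\mathcal{A}$ the two decoders receive the same sequence, so at least one is wrong about $W$ at the end of $I'$. By symmetry, a modified execution errs with probability at least $2^{-L/2-1}$.

\emph{Case 2.} Form a modified execution as follows. During $I$, the encoder receives the messages and feedback outputs of execution 1, while the decoder receives the channel outputs of execution 2. During $I'$ they communicate using the shared messages and noise. The true value of $W$ is $W_1$. Assume $\mathcal{A}$.

If $\mM$ is the encoder, then the run on $I'$ is that of execution 2, and the decoder ends with $W_2\neq W_1$. If $\mM$ is the decoder, then the run on $I'$ is that of execution 1. Take a bit on which $W_1$ and $W_2$ differ. Its age at the end of $I$ is at least $L/2\geq\sqrt T$, so the cell holding its estimate then has different contents in the two executions. That cell is therefore not probed in $I'$, and it keeps the wrong value. Either way the modified execution errs with probability at least $2^{-L/2}$.

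\emph{Change of measure.} In cases 1 and 2, condition on the random string, the true messages, and the noise outside $I$. These have the same law in the real and the modified execution. Whether an error occurs is then one and the same function of the channel outputs in $I$. Every output sequence that the modified execution can use has conditional probability at least $\epsilon^{2L}$ in the real one. So the real decoder is wrong about $W$ at the end of $I'$ with probability at least $\epsilon^{2L}2^{-L/2-1}$. By \eqref{eq: anytime}, this probability is at most $K2^{-\beta(\Gamma-1)L}$, which contradicts \eqref{eq: Gamma} for large $T$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm: control}}
We use a modular lattice quantizer, as in \cite{Sahai,SH}. Let $\nu$ be the dimension of the state. Put $F$ in real Jordan form, with $\lambda_j$ attached to coordinate $j$, and let $\mu_j=\max\{1,|\lambda_j|\}$. The controller computes $g_{t+1}=Fg_t+Bu_t$, with $g_0=0$. Then $\xi_t=x_t-g_t$ obeys $\xi_{t+1}=F\xi_t+w_t$.

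Fix $\varepsilon>0$ and a period $\ell\geq\nu$. By observability, a fixed linear function of the last $\nu$ measurements at time $i\ell$ equals $\xi_{i\ell}+\phi_i$ plus an error bounded independently of $\ell$. Here $\phi_i$ is the same function of the values $Hg_t$, and the controller computes and stores it. Let $M_j$ be the least power of two that is at least $(\mu_j+\varepsilon)^\ell$. The observer rounds this vector down and reduces coordinate $j$ modulo $M_j$. This is message $i$, and it has $k=\sum_j\log M_j$ bits.

Put $\hat\xi_0=0$. Whenever message $i$ is pushed, the controller stores with it the vector $\hat\xi_i$ nearest to $F^\ell\hat\xi_{i-1}$ for which $\hat\xi_i+\phi_i$ has the stated residues.

Suppose the first $i$ messages are correct. For large $\ell$, we claim that $\hat\xi_i+\phi_i$ is the observer's rounded vector, so that $\hat\xi_i-\xi_{i\ell}$ is bounded independently of $\ell$. Indeed, by induction, coordinate $j$ of $F^\ell\hat\xi_{i-1}+\phi_i$ differs from that vector by $O(\ell^\nu\mu_j^\ell)<M_j/2$.

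For any message, correct or not, coordinate $j$ of $\hat\xi_i-F^\ell\hat\xi_{i-1}$ is at most $M_j/2$ in magnitude. When the stack holds $i$ messages, the controller uses
\[
\hat x_t=g_t+F^{t-i\ell}\hat\xi_i.
\]
It tabulates one new power of $F$ per step, so all of this runs in real time. If the first $\lfloor t/\ell\rfloor-a$ messages are on the stack and correct, then each later period multiplies the error by at most $\|F^\ell\|$ and adds a bounded amount. Hence $\|\hat x_t-x_t\|=O(\Lambda^a)$, where $\Lambda=2+\|F^\ell\|$. The $\rho$th moment of the error is thus bounded whenever the anytime exponent per period exceeds $\rho\log\Lambda$.

For part 1, take $\varepsilon$ small and $\ell$ large, so that $k<\ell nC$. Apply Theorem \ref{thm: anytime} with one code step per period, and take $\rho<\beta/\log\Lambda$. That theorem allows the messages to depend on earlier channel outputs, as they do in closed loop.

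For part 2, fix the quantizer. Fix also a code from Theorem \ref{thm: anytime} with $k$ bits and $n_1>k/C$ channel uses per step. Run $r=\lfloor\ell n/n_1\rfloor$ code steps per period, following each message by $r-1$ zero messages. The exponent per period is $r\beta$, which exceeds $\rho\log\Lambda$ for large $n$.

Finally, choose $G$ with $F+BG$ stable and put $u_t=G\hat x_t$. Then
\[
x_{t+1}=(F+BG)x_t+BG(\hat x_t-x_t)+w_t.
\]
The moment bound follows from Minkowski's inequality if $\rho\geq1$, and from subadditivity if $\rho<1$.\hfill$\blacksquare$

\section{Conclusion}
At every rate below the capacity of a DMC, anytime reliability is attainable without feedback and with a constant number of word operations in every step. The resulting logarithmic memory traffic is optimal for the encoder on every noisy binary-input DMC. It is optimal for both parties when all transition probabilities are positive. The main remaining question is how large the exponent of a real-time code can be, since this governs the number of channel uses needed for mean square stability. We have also not determined the least traffic of a decoder for the erasure channel.

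\appendix
\subsection{Proof of Lemma \ref{lem: block}}
We use the lossless expanders of \cite{CRVW}. For each fixed power of two $r'$, there are constants $D$ and $\alpha>0$ with the following property. For every large power of two $L$, there is a bipartite graph with $L$ left vertices of degree $D$ and $L/r'$ right vertices, in which every left set $S$ with $|S|\leq\alpha L$ has at least $7D|S|/8$ neighbors. The neighbors of a left vertex are computable in time $\log^{O(1)}L$.

Given a power of two $r$, start with $r'=16r$ and take eight copies of the right side. Write $D\geq8$ for the new left degree. Delete repeated edges, and split the right vertices into pieces of degree at most $2rD$. This preserves expansion and leaves at most $L/r$ right vertices. Add isolated ones to make exactly $L/r$. Let $A_r:\Sigma^L\to\Sigma^{L/r}$ assign to each right vertex the sum of its neighbors.

Suppose we are given $X$ with at most $\alpha L/4$ errors and $A_rX$ with $f\leq\alpha L/4$ errors. As in \cite{SS,XH}, repeatedly change one entry of $X$ whenever this lowers the number of violated checks. There are at most $L/r$ changes. All degrees are bounded, and each entry has at most $D$ values worth trying. So with a list of entries to re-examine, the total time is $O(L)$.

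Let $S$ be the current set of wrong entries. While $|S|\leq\alpha L$, at least $3D|S|/4$ checks have exactly one neighbor in $S$. The number of violated checks never increases, so
\[
3D|S|/4-f\leq D\alpha L/4+f.
\]
This gives $|S|\leq\alpha L/2$. Since $S$ changes by at most one element at a time, the bound persists for large $L$.

If $f<D|S|/4$, then some entry of $S$ is the only wrong neighbor of more than $D/2$ uncorrupted checks. Correcting it would lower the number of violated checks. Hence the procedure stops with $|S|\leq4f/D\leq f/2$.

Following \cite{Spielman}, define $G_L:\Sigma^L\to\Sigma^{4L}$ by
\[
G_LX=(X,\,U,\,A_2U),\qquad U=G_{L/2}A_2X,
\]
and by zero padding for $L$ below a constant. This code corrects $\gamma'L$ errors for a small constant $\gamma'$. First reduce the number of errors in $U$ to $\gamma'L/2$. Then recover $A_2X$ recursively. Finally recover $X$ by the procedure above with $f=0$. In the base case, $\gamma'L<1$. The total time is $O(L)$.

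Now put $PX=G_{L/(4m)}A_{4m}X$. For small $\gamma$, we recover $A_{4m}X$ exactly, and then recover $X$ with $f=0$. For $L$ below a constant, take $P=0$ and $\gamma L<1$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem: short}}
Let the check bit be $p_t=\sum_{i=0}^{M-1}\langle g_i,b_{t-i}\rangle$, where the $g_i\in\mathbb{F}_2^m$ are independent and uniform. Choose $\delta_0\leq1/8$ with $2H_2(\delta_0)+m\delta_0\leq1/2$, where $H_2$ is the binary entropy function.

We want more than $\delta_0d$ of the first $d$ symbols to be nonzero whenever $b_1\neq0$ and $d\leq M$. This is automatic for $d<1/\delta_0$. If $b_1\neq0$, then $p_1,\ldots,p_d$ are independent and uniform. At most $2^{(H_2(\delta_0)+m\delta_0)d}$ inputs have at most $\delta_0d$ nonzero letters. For each of them, the check bits have weight at most $\delta_0d$ with probability at most $2^{(H_2(\delta_0)-1)d}$. The total failure probability is at most $\sum_{d\geq8}2^{-d/2}<1$. So exhaustive search finds suitable $g_i$ in time $2^{O(M)}$.

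The encoder looks up $p_t$ in a table indexed by the last $M$ letters. The decoder uses a table indexed by $d$, the last $M$ letters before the window, and the received window. It returns a continuation whose encoding is nearest to the received symbols. This encoding and the true one differ in at most $\delta_0d/2$ places. If the two inputs first differ at $s+i$, then $\delta_0(d-i+1)<\delta_0d/2$, so $i>d/2+1$.\hfill$\blacksquare$

\end{document}
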